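# Randomization Inference for Launch Effects in Two-Sided Experiments with Market Clearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-based inference for two-sided experiments assumes local interference, which market clearing generally violates. Its estimands also differ from the effect of launching the treatment to everyone. We show that the standard two-sided design bounds the launch effect of a subsidy on trade volume in every finite competitive market with substitutes. Preferences, prices and the trading network may all be unknown, and interference may have any range. The bounds are contrasts of block means. They follow from a strengthened law of demand that holds assignment by assignment, and they yield finite-sample confidence intervals. For constant-effects outcomes, the bounds equal the identified set. On these outcomes, two-sided designs with small holdouts approach the narrowest set available to any design that treats a fixed number of pairs, while completely randomized one-sided designs cannot exclude a zero launch effect.

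## 1. Introduction

A marketplace that tests a fee discount wants to know how trade would change if everyone received it. We call this the *launch effect*; it is also known as the global treatment effect. The two-sided designs of Johari et al. (2022) and Bajari et al. (2023) randomize buyers and sellers separately and treat a pair when both members are selected. Liu, Shaikh and Toulis (2025) develop randomization tests for spillover and total effects in these designs. They assume *local interference*: a pair responds only to its own treatment and to the treated shares in its row and column. They leave market clearing as an open direction.

Market clearing creates two difficulties. First, a subsidized trade can displace a buyer, who turns to another seller and displaces someone else. Such chains can have any length, so even a pair of control agents need not show its baseline outcome. Second, treated pairs may gain only at the expense of others, so a positive total effect is compatible with a zero launch effect.

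In this paper, we replace local interference with the standard substitutes condition on preferences. Let $\mu_1$ and $\mu_0$ be mean trade per pair under full launch and under no treatment. Let $m_{ab}$ be the expected mean, in the experiment, over pairs with buyer status $a$ and seller status $b$. Let $m_+$ pool all blocks except $00$, and let $m_-$ pool all except $11$. We prove that

$$
m_+\le\mu_1\le m_{11},\qquad \max\{m_{10},m_{01},m_-\}\le\mu_0\le m_{00}. \tag{1}
$$

In particular, the launch effect is at least $m_+-m_{00}$. Each inequality has a deterministic version, which lets us test a weak null on the launch effect in finite samples. We then show that both resulting bounds are attained and that other assignment designs cannot do essentially better.

This paper connects two literatures. Design-based work on two-sided experiments maintains local interference (Masoero et al., 2026; Sudijono et al., 2026; Tian et al., 2026). Work on equilibrium interference mostly uses particular large-market models. Johari et al. (2022), Li et al. (2022) and Bright et al. (2022) give conditions under which one-sided experiments overstate the launch effect. Johari and Murthy (2026) compare one-sided designs, and Chawla and Syrgkanis (2026) reduce the bias of two-sided estimators. Wager and Xu (2021), Munro et al. (2025) and Munro (2025) recover equilibrium effects from price perturbations or a known mechanism. To our knowledge, ours is the first informative lower bound, and the first finite-sample interval, that is valid across all competitive markets with substitutes.

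Two ingredients have precedents. Manski (2013) and Choi (2017) obtain bounds under interference by assuming monotone unit-level responses, and we follow Choi in comparing observed outcomes with a fixed counterfactual. Here pair-level responses are not monotone, and we derive monotonicity of block totals from preferences. That derivation builds on comparative statics for assignments and flows (Shapley, 1962; Granot and Veinott, 1985) and adapts the midpoint rounding of discrete convex analysis (Murota, 2003).

Section 2 gives the setup. Section 3 presents the bounds and the testing procedure. Section 4 establishes sharpness, and Section 5 concludes. Proofs are in the appendices.

## 2. Setup and Notation

There are $I$ buyers, $J$ sellers and a finite set $\Omega$ of contracts. Each contract joins one buyer to one seller. A pair may have several contracts or none.

Agent $k$, on either side, is party to the contracts $\Omega_k$. It has a compact convex set $X_k\subset\mathbb R_+^{\Omega_k}$ of feasible quantities and a continuous concave payoff $v_k$ on $X_k$. Utility is linear in money. If the agent receives $\rho_\omega$ per unit of contract $\omega$ (a negative amount for a payment), its indirect utility is

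$$
U_k(\rho)=\max_{x\in X_k}\{v_k(x)+\rho\cdot x\}.
$$

A trade vector $x\in\mathbb R^\Omega$ is feasible if $x_{\Omega_k}\in X_k$ for all $k$, and we assume that one exists. Under per-unit subsidies $\theta\in\mathbb R^\Omega$, competitive equilibrium trades solve

$$
V(\theta)=\max_{x\text{ feasible}}\Big\{\sum_k v_k(x_{\Omega_k})+\theta\cdot x\Big\}. \tag{2}
$$

We identify a matrix indexed by pairs with the vector that gives each contract its pair's entry. Treatment is a subsidy $\delta>0$ per unit traded, such as free shipping or a fee cut. It need not be small or known.

**Assumption 2.1 (Market clearing).** For each $\mathbf w\in\{0,1\}^{I\times J}$, problem (2) with $\theta=\delta\mathbf w$ has a unique solution. The potential outcome $Y_{ij}(\mathbf w)$ is the total quantity that this solution assigns to contracts between $i$ and $j$.

**Assumption 2.2 (Substitutes).** For all $k$, all $\rho,\rho'$ and all $s\ge0$,

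$$
U_k(\rho)+U_k(\rho')\ge U_k\big(\rho\wedge(\rho'+s\mathbf 1)\big)+U_k\big((\rho-s\mathbf 1)\vee\rho'\big).
$$

We call a market satisfying both assumptions *competitive*. Assumption 2.2 is known as L$^\natural$-convexity. In smooth cases it says that better terms on one contract weakly reduce the agent's use of each other contract and weakly raise its total volume.

Uniqueness holds after almost every linear perturbation of the payoffs, and such perturbations preserve Assumption 2.2. Our inequalities pass to limits, so they also cover ties broken by a vanishing perturbation that does not depend on the assignment.

**Example 2.1 (Indivisible goods).** Suppose each contract is signed or not, and valuations satisfy the gross substitutes condition of Kelso and Crawford (1982). Take $v_k$ to be the concave envelope. Such valuations are M$^\natural$-concave (Fujishige and Yang, 2003). Hence $U_k$ satisfies Assumption 2.2 and (2) has an integral solution (Murota, 2003, Chapters 6 and 8). This includes maximum-weight matching on any bipartite graph.

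**Example 2.2 (Capacities and congestion).** Suppose each agent partitions its contracts into *accounts* $A$ and has payoff

$$
\sum_\omega h_\omega(x_\omega)+\sum_A g_A\Big(\sum_{\omega\in A}x_\omega\Big),
$$

where each function is continuous and concave on a compact interval. Appendix A verifies Assumption 2.2. It also shows that this class contains the mean-field steady state of Johari et al. (2022) when treatment multiplies choice weights by a common factor.

**Definition 2.1 (Two-sided design).** Treatment is $\mathbf W=w^B(w^S)^\top$, where $w^B\in\{0,1\}^I$ and $w^S\in\{0,1\}^J$ are independent. Each side uses Bernoulli or complete randomization. The treatment probabilities are $p\in(0,1)$ for buyers and $q\in(0,1)$ for sellers.

Write $\bar p=1-p$ and $\bar q=1-q$. Block $ab$ consists of the pairs with $(w_i^B,w_j^S)=(a,b)$. Block $+$ is the complement of $00$, and block $-$ is the complement of $11$. Let $\pi_G$ be the probability that a pair falls in block $G$, and define

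$$
N_G(\mathbf w)=\sum_{(i,j)\in G}Y_{ij}(\mathbf w),\qquad
\hat m_G=\frac{N_G(\mathbf W)}{IJ\pi_G},\qquad m_G=E\,\hat m_G,\qquad
\kappa=\frac{\pi_{11}}{\pi_+}=\frac{pq}{1-\bar p\bar q}.
$$

Blocks always refer to the realized $(w^B,w^S)$, whatever the argument $\mathbf w$. The market is fixed, and all randomness comes from the design.

**Hypothesis 2.1 (Launch effect).** Let $\mu_0$ and $\mu_1$ be the means of the matrices $\mathbf Y(\mathbf 0)$ and $\mathbf Y(\mathbf 1)$, and let $\tau=\mu_1-\mu_0$. For a given $\tau_0$, the null is $H_0^{\rm launch}:\tau=\tau_0$.

## 3. Main Method

### 3.1 Bounding the launch effect

The null $H_0^{\rm launch}$ imputes no outcomes. In place of imputation, we use the following inequality.

**Theorem 3.1 (Strengthened law of demand).** In a competitive market, take any assignments $\mathbf w,\mathbf w'$ and let $\Delta=\mathbf Y(\mathbf w')-\mathbf Y(\mathbf w)$. Then

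$$
\sum_{i,j}(w'_{ij}-w_{ij})\Delta_{ij}\ \ge\ \frac12\sum_i\Big|\sum_j\Delta_{ij}\Big|+\frac12\sum_j\Big|\sum_i\Delta_{ij}\Big|. \tag{3}
$$

The ordinary law of demand says only that the left side is nonnegative. For intuition, consider one-to-one matching. The two optimal matchings differ along alternating paths and cycles. Each of these must gain at least one unit of subsidy from the change in assignment, or it would not have switched. However long it is, it changes the total volume of at most its two endpoints.

Applied to a two-sided assignment, (3) determines the direction of interference in every block.

**Theorem 3.2.** In a competitive market, for every realization of $(w^B,w^S)$,

$$
\begin{aligned}
N_{00}(\mathbf W)&\ge N_{00}(\mathbf 0), &\qquad N_G(\mathbf W)&\le N_G(\mathbf 0)\quad\text{for }G\in\{10,01,-\},\\
N_{11}(\mathbf W)&\ge N_{11}(\mathbf 1), & N_+(\mathbf W)&\le N_+(\mathbf 1).
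\end{aligned} \tag{4}
$$

Consequently (1) holds, and $\tau^L\le\tau\le\tau^U$, where

$$
\tau^L=\max\{0,\ m_+-m_{00}\},\qquad \tau^U=m_{11}-\max\{m_{10},m_{01},m_-\}.
$$

**Remark 3.1 (What spillover contrasts measure).** The buyer and seller spillover contrasts of Liu, Shaikh and Toulis (2025) are $m_{10}-m_{00}$ and $m_{01}-m_{00}$. By (1),

$$
0\le m_{00}-\mu_0\le\min\{|m_{10}-m_{00}|,\ |m_{01}-m_{00}|\}.
$$

Thus the net contamination of the control block, through chains of every length, is at most the *smaller* of the two spillovers. If either spillover vanishes, then $\mu_0=m_{00}$. Since $\kappa m_{11}\le m_+\le\mu_1$, we then have $\tau^U-\tau^L\le(1/\kappa-1)\mu_1$, which tends to zero as $p,q\to1$.

### 3.2 Testing the launch effect

The right sides of (4) are random block sums of two fixed matrices. Their distributions are therefore controlled by the design, whatever the interference.

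**Assumption 3.1 (Capacity).** Every row and column sum of $\mathbf Y(\mathbf 0)$ and $\mathbf Y(\mathbf 1)$ is at most a known $c>0$.

In one-to-one matching, $c=1$.

**Procedure 3.1 (Test for $H_0^{\rm launch}$ at level $\alpha$).**

1. For each block $G$, set $r_G=c\log(6/\alpha)/(IJ\pi_G)$ and compute
$$
m_G^{\rm lo}=\max\{0,\ \hat m_G-\sqrt{2r_G\hat m_G}\},\qquad m_G^{\rm up}=\hat m_G+\sqrt{2r_G\hat m_G}+2r_G .
$$
2. Compute
$$
\hat\tau^L=\max\{0,\ m_+^{\rm lo}-m_{00}^{\rm up}\},\qquad \hat\tau^U=m_{11}^{\rm up}-\max\{m_{10}^{\rm lo},m_{01}^{\rm lo},m_-^{\rm lo}\}.
$$
3. Reject if $\tau_0\notin[\hat\tau^L,\hat\tau^U]$.

**Theorem 3.3.** Consider a two-sided design in a competitive market satisfying Assumption 3.1. For all finite $I,J$ and all $\alpha\in(0,1)$,

$$
P\big(\hat\tau^L\le\tau\le\hat\tau^U\big)\ge1-\alpha .
$$

Moreover, $E\hat\tau^L\ge\tau^L-2R$ and $E\hat\tau^U\le\tau^U+2R$, where $R=\max_G\{\sqrt{2r_Gm_G}+2r_G\}$.

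For fixed $p,q,\alpha$, a matching market with $n$ expected trades thus has a sampling allowance of order $\sqrt n$ trades. The proof covers $\mu_0$ and $\mu_1$ simultaneously. It therefore also gives an interval for the revenue effect $(f-\delta)\mu_1-f\mu_0$ of cutting a fee $f$ by $\delta$.

### 3.3 Heterogeneous treatments

The results above concern a common subsidy of any size. To first order, a lower bound also holds for treatments that raise the surplus of different pairs by different, unknown amounts. The launch effect of such a treatment can be negative.

**Proposition 3.1.** Suppose Assumption 2.2 holds and the solution of (2) is unique near $\theta=0$ and differentiable at $0$. Let treatment add $\delta d_{ij}$ per unit, with arbitrary $d_{ij}\ge0$. Under Bernoulli randomization on both sides, derivatives in $\delta$ at zero satisfy

$$
\dot\tau\ge(\dot m_+-\dot m_{00})/\kappa .
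$$

## 4. Sharpness and the Choice of Design

Could another analysis of the full outcome matrix, or another design, give tighter bounds? We answer both questions for constant-effects outcomes:

$$
Y_{ij}(\mathbf w)=\epsilon_{ij}+\eta\,w_{ij}-\beta\,\bar w_{i\cdot}-\gamma\,\bar w_{\cdot j}. \tag{5}
$$

Here $\bar w_{i\cdot}$ and $\bar w_{\cdot j}$ are the treated shares in row $i$ and column $j$. Under two-sided complete randomization, (5) reparametrizes the linear outcome model of Liu, Shaikh and Toulis (2025), and it can reproduce any four block means. We assume

$$
0\le\beta,\gamma\le\eta,\qquad \epsilon_{ij}\ge3\eta . \tag{6}
$$

In that design, Theorem 3.2 forces $\beta,\gamma\ge0$. The condition $\beta,\gamma\le\eta$ says that treated agents trade at least as much as control agents on average. The last condition leaves room for nonnegative quantities; the array $\epsilon_{ij}$ is otherwise arbitrary.

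**Definition 4.1 (Identified set).** Given a design, $\Theta$ is the set of launch effects of all competitive markets whose outcomes equal (5) at every assignment in the design's support.

These markets generate identical data $(\mathbf W,\mathbf Y(\mathbf W))$. A confidence set that is valid for all of them must contain each point of $\Theta$ with probability at least $1-\alpha$.

**Theorem 4.1 (Sharpness).** Under (6) and two-sided complete randomization, $\Theta=[\tau^L,\tau^U]$ for all finite $I,J$. Explicitly,

$$
\tau^L=\kappa\max\{0,\eta-\beta-\gamma\},\qquad
\tau^U=\eta-\max\Big\{p\gamma,\ q\beta,\ \frac{\bar pq\beta+p\bar q\gamma}{1-pq}\Big\}. \tag{7}
$$

**Theorem 4.2 (Other designs).** Assume (6). Consider any distribution on $\{0,1\}^{I\times J}$ under which the number of treated pairs is nonrandom.

1. The identified set contains $\big[\max\{0,\eta-\beta-\gamma\},\ \eta-\max\{\beta,\gamma\}\big]$.
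2. If every seller's number of treated pairs is nonrandom, or every buyer's is, then the identified set contains $0$.

As $p,q\to1$, the bounds (7) converge to the interval in part 1. In this sense a small holdout on each side is optimal for identification among all these designs. The cost of a small holdout appears in Theorem 3.3 through $r_{00}$.

Part 2 covers complete randomization of buyers alone or sellers alone. Those designs cannot exclude a zero launch effect, even when there is no interference and $\eta$ is large.

**Example 4.1.** Let $\eta=1$, $\beta=0.4$ and $\gamma=0.1$. With $p=q=0.5$, the total effect $m_{11}-m_{00}$ is $0.75$ and $\Theta\approx[0.17,0.80]$. With $p=q=0.9$, we get $\Theta\approx[0.41,0.64]$. No design in Theorem 4.2 can exclude any point of $[0.50,0.60]$.

## 5. Conclusion

Two-sided experiments support finite-sample inference on the launch effect when markets clear and local interference fails. The resulting bounds are sharp, and the smaller spillover contrast limits all net contamination of the control block.

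The results concern trade volume under quasilinear preferences with substitutes. For heterogeneous treatments we have proved only a first-order bound. The sharpness theorems concern constant-effects outcomes and experiments that choose assignments and observe trades. They do not cover analyses that use prices, or designs that split the market.

## Appendix A. Further Details

The operation in Assumption 2.2 preserves $\rho+\rho'$ and replaces each coordinate $d$ of $\rho-\rho'$ by

$$
\phi_s(d)=\min\{d,\ 2s-d\}.
$$

The function $\phi_s$ is 1-Lipschitz, and $\phi_s(0)=0$.

**Example 2.2 satisfies Assumption 2.2.** Indirect utility is additive over accounts, so consider a single account. By the minimax theorem,

$$
U(\rho)=\inf_{\lambda\in\mathbb R}\Big\{H_0(\lambda)+\sum_\omega H_\omega(\rho_\omega-\lambda)\Big\},
$$

where $H_0(\lambda)=\max_r\{g(r)+\lambda r\}$ and $H_\omega(z)=\max_x\{h_\omega(x)+zx\}$ are convex. Apply the operation to the extended vectors $(\rho,\lambda)$ and $(\rho',\lambda')$. For each of the convex functions, the two arguments keep their sum and move weakly closer together. The sum of the two objectives therefore does not increase. Taking infima over $\lambda,\lambda'$ gives the claim.

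**The mean-field model.** Take cohorts of customers and listings as agents. After rescaling listing masses by their replenishment rates, the steady-state booking flows of Johari et al. (2022) satisfy

$$
x_{ij}=K_{ij}e^{\delta w_{ij}}\Big(n_i-\sum_{j'}x_{ij'}\Big)\Big(n_j-\sum_{i'}x_{i'j}\Big)
$$

for positive constants $K_{ij},n_i,n_j$. Let $\psi(x)=x\log x-x$. These equations are the first-order conditions of (2) when each contract contributes $x\log K_{ij}-\psi(x)$ and each agent has one account with $g_k(r)=-\psi(n_k-r)$.

## Appendix B. Proof of Main Results

### B.1 Proof of Theorem 3.1

Fix $t>0$. Let $\Lambda(z)$ be the distance from $z$ to $2t\mathbb Z$, applied coordinatewise to vectors.

**Step 1: An inequality for each agent.** We claim that

$$
U_k(\rho)+U_k(\rho')\ge U_k\Big(\frac{\rho+\rho'+\Lambda(\rho-\rho')}2\Big)+U_k\Big(\frac{\rho+\rho'-\Lambda(\rho-\rho')}2\Big). \tag{8}
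$$

Put $F(d)=U_k((\rho+\rho'+d)/2)+U_k((\rho+\rho'-d)/2)$. This function is even, and Assumption 2.2 gives $F(\phi_s(d))\le F(d)$. Since $\phi_0(d)=-|d|$, we also have $F(|d|)\le F(d)$.

On $[0,\infty)$, the map $z\mapsto|\phi_t(z)|$ preserves $\Lambda(z)$. It fixes $[0,t]$, sends $[t,2t]$ into $[0,t]$, and subtracts $2t$ from larger values. Finitely many applications therefore carry $|\rho-\rho'|$ to $\Lambda(\rho-\rho')$ without increasing $F$. This proves (8).

**Step 2: An inequality for the market.** Let $e=\mathbf w'-\mathbf w$. Give each agent a sign $\sigma_k\in\{-1,1\}$, and set

$$
f_{ij}=e_{ij}+\tfrac12(\sigma_i+\sigma_j).
$$

We claim that for every $\theta$,

$$
V(\theta+te+tf)+V(\theta)\ge V(\theta+tf)+V(\theta+te). \tag{9}
$$

For $a,b\in\mathbb R^\Omega$, let $D(a,b)=\sum_iU_i(a_{\Omega_i})+\sum_jU_j(b_{\Omega_j})$. Dualizing the constraint that buyers' and sellers' quantities agree gives

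$$
V(\theta)=\inf_{a+b=\theta}D(a,b).
$$

The minimax theorem applies because the sets $X_k$ are compact and convex.

Take any $a+b=\theta+te+tf$ and any $a'+b'=\theta$. On a contract between $i$ and $j$, define

$$
a^\pm=\tfrac12\{a+a'\pm\sigma_i\Lambda(a-a')\},\qquad b^\pm=\tfrac12\{b+b'\pm\sigma_j\Lambda(b-b')\}.
$$

An agent's sign is the same on all its contracts, so (8) gives

$$
D(a,b)+D(a',b')\ge D(a^+,b^+)+D(a^-,b^-).
$$

On that contract, $(a-a')+(b-b')=t\{2e_{ij}+(\sigma_i+\sigma_j)/2\}$, and $e_{ij}$ is an integer. There are two cases.

- If $\sigma_i\ne\sigma_j$, this sum is an even multiple of $t$, so $\Lambda(a-a')=\Lambda(b-b')$.
- If $\sigma_i=\sigma_j$, it is an odd multiple of $t$, so $\Lambda(a-a')+\Lambda(b-b')=t$.

In both cases $\sigma_i\Lambda(a-a')+\sigma_j\Lambda(b-b')=t(f_{ij}-e_{ij})$. Hence $a^++b^+=\theta+tf$ and $a^-+b^-=\theta+te$. Taking infima over $(a,b)$ and $(a',b')$ proves (9).

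**Step 3: Passing to trades.** Set $t=\delta/n$ and sum (9) over $\theta=\delta\mathbf w+lte$ for $l=0,\dots,n-1$. The sum telescopes to

$$
V(\delta\mathbf w'+tf)-V(\delta\mathbf w')\ge V(\delta\mathbf w+tf)-V(\delta\mathbf w).
$$

Divide by $t$ and let $n\to\infty$. By Danskin's theorem and uniqueness, the gradient of $V$ at each of these two points is the solution of (2). Thus $\sum_{i,j}f_{ij}\Delta_{ij}\ge0$. Choosing each $\sigma_k$ opposite to the sign of agent $k$'s change in volume gives (3). ∎

### B.2 Proof of Theorem 3.2

For $u\in\{0,1\}^I$ and $u'\in\{0,1\}^J$, write $u_i-u'_j=(u_i-\frac12)+(\frac12-u'_j)$. Then (3) implies

$$
\sum_{i,j}(w'_{ij}-w_{ij}+u_i-u'_j)\Delta_{ij}\ge0.
$$

The following choices give the six inequalities in (4). Here $1_G$ is the indicator of block $G$.

| $(\mathbf w,\mathbf w')$ | $u_i$ | $u'_j$ | Coefficient of $\Delta_{ij}$ |
|---|---|---|---|
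| $(\mathbf 0,\mathbf W)$ | $1-w_i^B$ | $w_j^S$ | $1_{00}$ |
| $(\mathbf 0,\mathbf W)$ | $1-w_i^B$ | $1$ | $-1_{10}$ |
| $(\mathbf 0,\mathbf W)$ | $0$ | $w_j^S$ | $-1_{01}$ |
| $(\mathbf 0,\mathbf W)$ | $0$ | $1$ | $-1_{-}$ |
| $(\mathbf W,\mathbf 1)$ | $0$ | $1$ | $-1_{11}$ |
| $(\mathbf W,\mathbf 1)$ | $w_i^B$ | $1-w_j^S$ | $1_{+}$ |

Since $EN_G(\mathbf 0)=IJ\pi_G\mu_0$ and $EN_G(\mathbf 1)=IJ\pi_G\mu_1$, taking expectations gives (1). Finally, (3) with $(\mathbf w,\mathbf w')=(\mathbf 0,\mathbf 1)$ gives $\tau\ge0$. ∎

### B.3 Proof of Theorem 3.3

**Step 1: A Poisson bound.** Let $M$ be $\mathbf Y(\mathbf 0)/c$ or $\mathbf Y(\mathbf 1)/c$, and let $T$ be the sum of its entries. Put $Z=\sum_{(i,j)\in G}M_{ij}$ and $\nu=EZ=\pi_GT$. We claim that

$$
Ee^{sZ}\le\exp\{\nu(e^s-1)\}\qquad\text{for all }s\in\mathbb R. \tag{10}
$$

Consider the nonnegative matrices with row and column sums at most one and total in $[\lfloor T\rfloor,\lceil T\rceil]$. They form a network flow polytope with integer bounds, so its vertices are matchings. Hence $M$ is the mean of a random matching, which we take independent of the design. Its size $K$ lies in $\{\lfloor T\rfloor,\lceil T\rceil\}$ and has mean $T$.

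We use three facts from Joag-Dev and Proschan (1983). Permutation distributions are negatively associated. So are unions of independent negatively associated families. So are functions of disjoint coordinates of such a family, if all are increasing or all are decreasing.

After replacing $w^B$ or $w^S$ by its complement where needed, these facts show that the indicators $1_G$ of the pairs in a fixed matching are negatively associated. The moment generating function of their sum is therefore at most $(1+\zeta)^K$, where $\zeta=\pi_G(e^s-1)>-1$. Jensen's inequality now gives

$$
Ee^{sZ}\le E(1+\zeta)^K=(1+\zeta)^{\lfloor T\rfloor}\{1+(T-\lfloor T\rfloor)\zeta\}\le e^{T\zeta},
$$

which is (10).

**Step 2: Confidence limits.** Assume $\nu>0$, since otherwise $Z=0$ and the conclusions of this step are trivial. The Chernoff exponent from (10) at a point $x$ is $\int_\nu^x(x-y)y^{-1}dy$, which is at least $(x-\nu)^2/(2\max\{x,\nu\})$. With $\ell=\log(6/\alpha)$, each of the events

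$$
Z-\sqrt{2\ell Z}\le\nu,\qquad Z\ge\nu-\sqrt{2\ell\nu}
$$

therefore has probability at least $1-\alpha/6$. Solving the second inequality for $\nu$ gives $\nu\le Z+\sqrt{2\ell Z}+2\ell$.

**Step 3: Substituting observed totals.** Both $m_G^{\rm lo}$ and $m_G^{\rm up}$ are nondecreasing in $\hat m_G$. By (4), Step 2 and a union bound over six events, with probability at least $1-\alpha$,

$$
m_+^{\rm lo}\le\mu_1\le m_{11}^{\rm up},\qquad \max\{m_{10}^{\rm lo},m_{01}^{\rm lo},m_-^{\rm lo}\}\le\mu_0\le m_{00}^{\rm up}.
$$

Together with $\tau\ge0$, this proves coverage. Jensen's inequality gives $Em_G^{\rm lo}\ge m_G-R$ and $Em_G^{\rm up}\le m_G+R$. The remaining claims follow because the expectation of a maximum is at least the maximum of the expectations. ∎

### B.4 Proof of Proposition 3.1

Let $H_{ij,i'j'}$ be the derivative at zero of the volume of $(i,j)$ with respect to the subsidy on $(i',j')$. Split the sum $(IJ)^{-1}\sum H_{ij,i'j'}d_{i'j'}$ into four parts $A_0,A_B,A_S,A_D$, according to whether the two pairs coincide, share only the buyer, share only the seller, or are disjoint. Then

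$$
\dot\tau=A_0+A_B+A_S+A_D,\qquad \dot m_{ab}=abA_0+aqA_B+bpA_S+pqA_D .
$$

Averaging over block $+$ gives $\dot m_+-\dot m_{00}=\kappa(A_0+A_B+A_S)$.

Now apply the first inequality of (4), with a small subsidy, to the assignment that treats only buyer $i'$ and seller $j'$. It gives $\sum_{i\ne i',\,j\ne j'}H_{ij,i'j'}\ge0$. Since $d_{i'j'}\ge0$, we have $A_D\ge0$, and the claim follows. ∎

### B.5 Proof of Theorem 4.2

By rescaling payoffs, we may take $\delta=1$ in this section and the next. Three operations preserve competitiveness:

- Combining markets on disjoint contract sets, with additive payoffs, adds their outcomes.
- Replacing $X_k$ by $aX_k$ and $v_k(x)$ by $av_k(x/a)$, for $a>0$, multiplies outcomes by $a$.
- Adding contracts with fixed quantities adds any nonnegative array to the outcomes.

Give each pair one contract with surplus $-(x-2)^2/2$ on $[0,4]$. Form four markets by fixing no means, all row means, all column means, or both, at the value $2$. Each belongs to Example 2.2 and has strictly concave total surplus. Projecting $2+\mathbf w$ on the constraints gives the respective outcomes

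$$
2+w_{ij},\quad 2+w_{ij}-\bar w_{i\cdot},\quad 2+w_{ij}-\bar w_{\cdot j},\quad 2+w_{ij}-\bar w_{i\cdot}-\bar w_{\cdot j}+\bar w,
$$

where $\bar w$ is the overall treated share. These lie in $[0,4]$, so they solve (2). The launch effects are $1,0,0,0$.

For $t$ in the interval of part 1, combine the four markets with the nonnegative weights

$$
t,\qquad \eta-\gamma-t,\qquad \eta-\beta-t,\qquad t-\eta+\beta+\gamma .
$$

The result has launch effect $t$ and the coefficients $\eta,\beta,\gamma$ of (5). Its intercept is at most $3\eta$ and is constant on the support, because $\bar w$ is. Adding fixed trades raises the intercept to $\epsilon_{ij}$. This proves part 1.

For part 2, suppose the shares $\bar w_{\cdot j}$ are nonrandom. On the support, (5) is unchanged if we replace $\gamma$ by $\eta$ and $\epsilon_{ij}$ by $\epsilon_{ij}+(\eta-\gamma)\bar w_{\cdot j}$. The new parameters satisfy (6), and part 1 gives $0\in\Theta$. The case of buyers is symmetric. ∎

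### B.6 Proof of Theorem 4.1

Substituting $\bar w_{i\cdot}=qw_i^B$ and $\bar w_{\cdot j}=pw_j^S$ in (5) gives (7). Theorem 3.2 gives $\Theta\subseteq[\tau^L,\tau^U]$. The operations of Section B.5 show that $\Theta$ is convex, so it remains to attain both endpoints.

The case $\eta=0$ needs only fixed trades. Otherwise, by the same operations, it suffices to take $\eta=1$ and $(\beta,\gamma)\in[0,1]^2$, with any constant intercept of at most $3$. On a polygon where an endpoint is affine in $(\beta,\gamma)$, it suffices to attain that endpoint at the vertices.

**Step 1: A construction.** Give all buyers the same list of account types, and likewise all sellers. A *layer* joins one buyer account type to one seller account type and contains one contract for every pair. Let $\flat$ denote the baseline and $\sharp$ the launch.

Assign each account type four shadow values: $\lambda_0=0$ for a control agent, $\lambda_1$ for a treated agent, $\lambda_\flat$ and $\lambda_\sharp$. Assign each layer six quantities $y_{ab},y_\flat,y_\sharp$. If the layer's two accounts have shadow values $\lambda$ and $\lambda'$, its *net incentives* are

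$$
z_{ab}=ab-\lambda_a-\lambda'_b,\qquad z_\flat=-\lambda_\flat-\lambda'_\flat,\qquad z_\sharp=1-\lambda_\sharp-\lambda'_\sharp .
$$

An account's *load* is its total quantity per counterparty. Each of its layers contributes $y_\flat$ at baseline and $y_\sharp$ at launch. In the experiment, the contribution is $\bar qy_{a0}+qy_{a1}$ for a buyer of status $a$, and $\bar py_{0b}+py_{1b}$ for a seller of status $b$. Suppose that:

- (a) within each layer, a strictly larger quantity has a strictly larger net incentive;
- (b) within each account type, a strictly larger load has a weakly larger shadow value.

We claim that a competitive market produces these quantities, after a constant is added to each layer to make them nonnegative. Adding constants does not affect (a) or (b).

By (a), each layer has a continuous, strictly concave $h$ on the interval spanned by its quantities such that each listed $y$ maximizes $h(x)+zx$ at its listed $z$. To construct it, let $-h'$ run linearly from the largest incentive attached to one quantity to the smallest incentive attached to the next. By (b), the same construction gives each account a concave $g$ such that each listed total maximizes $g(r)+\lambda r$.

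Assign $h$ to the buyer. This is a market of Example 2.2. With $r_A$ the total in account $A$, the objective in (2) equals

$$
\sum_\omega\{h_\omega(x_\omega)+z_\omega x_\omega\}+\sum_A\{g_A(r_A)+\lambda_Ar_A\}.
$$

At baseline, at launch and at every assignment in the support, the listed quantities maximize each term. Strict concavity gives uniqueness at every assignment. This proves the claim. In each construction below, the added constants can be chosen to total at most $1$, and the resulting intercept is at most $2$.

**Step 2: The lower endpoint.** The function $\tau^L$ is affine on the two triangles separated by $\beta+\gamma=1$. At $(1,0)$, $(0,1)$ and $(1,1)$ it equals zero, which is attained by Theorem 4.2.

At $(0,0)$, give buyers accounts $B,B'$ and sellers accounts $S,S'$. Use the three layers $(B,S)$, $(B,S')$ and $(B',S)$. All shadow values of $B'$ and $S'$ are zero. For $B$ and $S$, set $(\lambda_\flat,\lambda_1,\lambda_\sharp)=(0,\frac15,\frac25)$. All quantities are zero except those shown:

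| Layer | $y_{11}$ | $y_\sharp$ | $z_{11}$ | $z_\sharp$ |
|---|---|---|---|---|
| $(B,S)$ | $\kappa$ | $\kappa$ | $3/5$ | $1/5$ |
| $(B,S')$ | $\kappa\bar q/q$ | $0$ | $4/5$ | $3/5$ |
| $(B',S)$ | $\kappa\bar p/p$ | $0$ | $4/5$ | $3/5$ |

All other incentives are nonpositive, so (a) holds. Accounts $B$ and $S$ have load $0$ at baseline and in control, and load $\kappa$ when treated and at launch, so (b) holds. Block $11$ has total quantity $\kappa(1+\bar q/q+\bar p/p)=1$, and the other blocks have zero. The launch effect is $\kappa=\tau^L$.

**Step 3: The upper endpoint when $\beta\le p\gamma$ or $\gamma\le q\beta$.** By symmetry, assume $\beta\le p\gamma$, so that $\tau^U=1-p\gamma$. Use one layer and one account per agent. Set $(\lambda_\flat,\lambda_1,\lambda_\sharp)$ equal to $(q\beta,q\beta,q\beta)$ for buyers and $(0,p\gamma,p\gamma)$ for sellers.

Take $y=z$ in all six states. Then (a) holds and $y_{ab}=ab-q\beta a-p\gamma b$, as required. The loads are:

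| | Baseline | Control | Treated | Launch |
|---|---|---|---|---|
| Buyer | $-q\beta$ | $-pq\gamma$ | $q(1-\beta)-pq\gamma$ | $y_{11}$ |
| Seller | $-q\beta$ | $-pq\beta$ | $p(1-\gamma)-pq\beta$ | $y_{11}$ |

Treated loads are at most $y_{11}$, because $y_{10},y_{01}\le y_{11}$. For buyers, the control load is the smallest because $\beta\le p\gamma$, and the other three states share one shadow value. For sellers, both loads and shadow values weakly increase from left to right. Hence (b) holds. The launch effect is $y_{11}+q\beta=1-p\gamma$.

**Step 4: The upper endpoint elsewhere.** The remaining region is the quadrilateral with vertices $(0,0)$, $(p,1)$, $(1,1)$ and $(1,q)$. On it the third term of the maximum in (7) is largest, so $\tau^U$ is affine. Step 3 covers every vertex except $(1,1)$, where $\tau^U=\bar p\bar q/(1-pq)$.

By symmetry, assume $p\ge q$. Let $\chi_{ab}=(a-p)(b-q)$, which is (5) at $(1,1)$ up to a constant. Use the accounts of Step 2, and label the layers $(B,S)$, $(B,S')$, $(B',S)$ by $G=00,10,01$ respectively. In layer $G$, set

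$$
y_{ab}=\frac{\pi_G}{1-pq}\,\chi_{ab},\qquad y_\flat=y_G,\qquad y_\sharp=y_{11}.
$$

The three layers sum to $\chi_{ab}$ in the experiment. Their baseline quantities are $\xi,-\xi,-\xi$, where $\xi=pq\bar p\bar q/(1-pq)$. The launch effect is therefore $\bar p\bar q+\xi=\tau^U$.

It remains to choose shadow values. We list them for $(B,S,B',S')$ in units of $1/20$:

$$
\lambda_\flat=(2,4,0,0),\qquad
\lambda_1=\lambda_\sharp=\begin{cases}(10,19,2,11)&\text{if }p+q\ge1,\\(7,8,2,8)&\text{if }p+q<1.\end{cases}
$$

Then $z_\sharp=z_{11}$, and in the same units $(z_{00},z_{11},z_{10},z_{01};z_\flat)$ is:

| Layer | $p+q\ge1$ | $p+q<1$ |
|---|---|---|
| $00$ | $(0,-9,-10,-19;\,-6)$ | $(0,5,-7,-8;\,-6)$ |
| $10$ | $(0,-1,-10,-11;\,-2)$ | $(0,5,-7,-8;\,-2)$ |
| $01$ | $(0,-1,-2,-19;\,-4)$ | $(0,10,-2,-8;\,-4)$ |

We have $\chi_{01}\le\chi_{10}<0<\min\{\chi_{00},\chi_{11}\}$ and $\chi_{00}-\chi_{11}=p+q-1$. In every entry of the table, the four experimental incentives are distinct and follow this ordering. In layer $G$, the baseline incentive is distinct from the others and adjacent to $z_G$, and $y_\flat=y_G$. Hence (a) holds.

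All experimental loads are zero. The baseline loads are zero for $B$ and $S$. For $B'$ and $S'$ they equal $-\xi$ and occur at the smallest shadow value. All launch loads are positive and occur at the largest shadow value. Hence (b) holds, and Step 1 supplies the required market. ∎
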